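\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Best Sparse Approximation of Kronecker-Structured Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix product can be approximated by keeping some of its rank-one terms
and reweighting them. We ask how the error of the best such approximation
behaves when the factors are long Kronecker products. For any fixed fraction
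of retained terms we determine the exact exponential order of this error. It
is given by a small convex program, which seeks the diagonal matrix of
largest determinant below the Gram matrix of the terms. Outside two
degenerate cases, determinantal sampling is exponentially worse. When no two
terms are negatively correlated, we also find the exact compression rate
attainable with nonnegative weights, and show that negative weights improve
on it as soon as two correlated terms make different angles with the product.
As an example, almost all multiplications in Strassen's recursion can be
omitted with vanishing relative mean-square error if the others are
reweighted, but not if they are left unchanged.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{M}{any} large linear operators are Kronecker products of small
ones. They arise from separable kernels on grids, from systems of independent
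components, and from algorithms that call themselves recursively. If $A$ has
$n$ columns and $B$ has $n$ rows, then $A^{\otimes L}B^{\otimes L}$ is a sum
of $N=n^L$ rank-one terms, and one would like to know how many of these are
needed.

For a general product $AB=\sum_i A_iB^i$, with $A_i$ the columns of $A$ and
$B^i$ the rows of $B$, Drineas et al.~\cite{dkm} sample $k$ terms
independently and obtain an expected squared error of at most
$k^{-1}(\sum_i\norm{A_i}\norm{B^i})^2$. (Matrix norms are Frobenius norms,
and logarithms are natural unless marked otherwise.) Cohen et al.~\cite{cnw}
give a deterministic selection with spectral-norm guarantees. Both methods
use nonnegative weights. Belabbas and Wolfe~\cite{bw} found the best real
weights for a given subset $J$ in terms of the matrix $Q=(A^TA)\odot(BB^T)$,
where $\odot$ is the entrywise product. They left the choice of the best
subset unresolved, and proposed a greedy rule and sampling with probability
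proportional to $\det Q_J$. An exact formula for the mean error of such
sampling is due to Belhadji et al.~\cite{bbc}.

In this paper we solve the best subset problem for Kronecker products, up to
a factor $N^{o(1)}$ in the error. Define
\begin{equation}
\label{eq:gamma}
\gamma(Q):=n\max\{(\det D)^{1/n}: D\text{ diagonal},\ 0\preceq D\preceq Q\}.
\end{equation}
We show that when any fixed fraction of the terms of
$A^{\otimes L}B^{\otimes L}$ is kept, the least squared error is
$\gamma(Q)^{L+o(L)}$; the Kronecker factors may also differ from one another.
For instance, let
\begin{equation}
\label{eq:example}
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=A^T,\quad
Q=\begin{bmatrix}1&1\\1&4\end{bmatrix}.
\end{equation}
The product has squared norm $7^L$. With $k=N/2$, the squared error has
exponential order $4.5^L$ for independent sampling, $(2\sqrt3)^L$ for
determinantal sampling with optimal weights, and $2^L$ for the best subset.

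We then ask how few terms give a vanishing relative error. When $Q$ has
nonnegative entries, we answer this exactly for nonnegative weights;
in~\eqref{eq:example} the number is $(1.272\ldots)^{L+o(L)}$. Signed weights
need exponentially fewer terms, although every term in~\eqref{eq:example} is
positive semi-definite. We do not determine the exact rate for signed
weights, but we characterize, for all $Q$, when it is below $\log n$.

The closest earlier results that we know come from the simulation of quantum
circuits. Bravyi and Gosset~\cite{bg} sparsify the tensor powers of a
particular sum of two non-orthogonal vectors of equal length, and a matching
lower bound on the number of those terms appears in~\cite{bbccgh}. Several of
our tools are borrowed. Splitting off a diagonal matrix is standard in
relaxations of sparse quadratic programs~\cite{fg}. The
program~\eqref{eq:gamma} is equivalent to the relaxation of Anari et
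al.~\cite{agos} for the permanent of $Q^{-1}$, and its duality and Gaussian
rounding are developed in~\cite{agos,yp}. Interpolation on a window of
central Hamming weights was used by Alman and Williams~\cite{aw} to study
matrix rigidity. Recovering a tensor power from a one-parameter family goes
back to Bini~\cite{bini}, and its cost in norm is studied by Bug\'ar and
Vrana~\cite{bv}.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:problem}
formulates our two questions. Section~\ref{sec:accuracy} determines the error
exponent and compares it with that of determinantal sampling.
Section~\ref{sec:rate} treats the compression rate, and
Section~\ref{sec:strassen} applies the results to Strassen's algorithm.

\section{Approximation Via the Induced Quadratic Form}
\label{sec:background}

The matrix $Q$ is the Gram matrix of the terms $A_iB^i$. Write
$\norm{x}_Q^2=x^*Qx$ for real or complex $x$, and $\one$ for the all-ones
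vector. Then
\[
\Big\|AB-\sum_i w_iA_iB^i\Big\|^2=\norm{\one-w}_Q^2 .
\]
The \emph{relative error} of $w$ is this quantity divided by
$\norm{\one}_Q^2=\norm{AB}^2$. Let $\Err(Q,J)$ be the minimum of
$\norm{\one-w}_Q^2$ over real $w$ supported on $J$. By
\cite[Theorem~1]{bw}, it equals the sum of the entries of the Schur
complement of $Q_J$ in $Q$. Our object of study is
\[
\Err_k(Q):=\min_{|J|\le k}\Err(Q,J).
\]

If the pairs $(A^{(l)},B^{(l)})$ induce $n\times n$ matrices $Q^{(l)}$, then
the pair $(\bigotimes_l A^{(l)},\bigotimes_l B^{(l)})$ induces
\[
\QQ=Q^{(1)}\otimes\cdots\otimes Q^{(L)} .
\]
Its $N=n^L$ terms are indexed by strings $\omega\in\{1,\dots,n\}^L$. For
$x\in\R^n$ we write $x_\omega=\prod_l x_{\omega_l}$. If $Q$ is singular, then
$\operatorname{rank}(Q)^L$ terms reproduce the $L$th Kronecker power exactly.
We therefore assume that $Q$ and the $Q^{(l)}$ are positive definite, with
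$n\ge2$.

We use Hoeffding's inequality in the following form. A sum of $M$ independent
variables, each confined to an interval of length $\ell$, deviates from its
mean by $u$ or more in a given direction with probability at most
$\exp(-2u^2/(M\ell^2))$.

\section{Approximation of Kronecker Products}
\label{sec:problem}

Two simple cases show what to expect of $\QQ=Q^{\otimes L}$. If $Q$ is
diagonal, reweighting is of no use and we keep the largest terms. Almost all
diagonal entries of $\QQ$ equal $(\det Q)^{L/n}e^{o(L)}$, so discarding half
of the terms costs $n^L(\det Q)^{L/n}e^{o(L)}$. The number of terms needed
for a vanishing relative error is governed by the Shannon entropy of the
distribution $Q_{ii}/\tr Q$.

Suppose instead that there are two terms of unit norm, with inner product
$q>0$. Give weight $2$ to the strings containing an even number of $2$'s, and
discard the others. Then $w-\one=(1,-1)^{\otimes L}$, and the squared error
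is $(2-2q)^L$. This is far below the total squared norm of the discarded
terms, because the residual has been arranged to cancel in every factor.

In general both effects are present, and we ask two questions:
\begin{description}
\item[Optimal Accuracy]~\\ What is the least error when a fixed fraction of
the terms is kept?
\item[Optimal Rate]~\\ How few terms suffice for a vanishing relative error?
\end{description}
For the second, call $R$ an \emph{achievable rate} for $Q$ if, for all large
$L$, there are weights on at most $e^{RL}$ terms of the $L$th Kronecker power
whose relative error is exponentially small in $L$.

\section{Solving the Optimal Accuracy Problem}
\label{sec:accuracy}

\begin{Theorem}
\label{th:main}
For every $n\ge2$, $\kappa\ge1$ and $\varepsilon>0$ there exist $\delta>0$
and $L_0$ with the following property. Let $L\ge L_0$, let
$Q^{(1)},\dots,Q^{(L)}$ be positive definite $n\times n$ matrices with
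condition numbers at most $\kappa$, and put $\Gamma=\prod_l\gamma(Q^{(l)})$.
Then
\[
e^{-\varepsilon L}\,\Gamma\le\Err_k(\QQ)\le e^{\varepsilon L}\,\Gamma
\]
for all $k$ with $e^{-\delta L}\le k/N\le 1-e^{-\delta L}$.
\end{Theorem}

A diagonal matrix is the Gram matrix of orthogonal terms. The theorem thus
says that a correlated sum is asymptotically as hard to approximate as the
hardest orthogonal sum that it dominates. It also identifies $\Gamma$ as a
sharp threshold. An error exponentially above $\Gamma$ requires almost none
of the terms, and an error exponentially below it requires almost all of
them. Comparing this threshold with the size of the product gives a
dichotomy.

\begin{Corollary}
\label{cor:dichotomy}
If $\one$ is an eigenvector for the smallest eigenvalue of $Q$, then every
$k$-term approximation of the $L$th Kronecker power has relative error at
least $1-k/N$. Otherwise $\gamma(Q)<\one^TQ\one$, and some rate $R<\log n$ is
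achievable.
\end{Corollary}

\begin{IEEEproof}
In the first case call the eigenvalue $\lambda$. At least $N-k$ entries of
$\one-w$ equal $1$, so $\norm{\one-w}_\QQ^2\ge(N-k)\lambda^L$, while
$\norm{\one}_\QQ^2=N\lambda^L$.

In general, a maximizer $D$ in~\eqref{eq:gamma} satisfies
$\gamma(Q)\le\tr D\le\one^TQ\one$. Equality throughout forces $D=\lambda I$
and $(Q-\lambda I)\one=0$ with $Q-\lambda I\succeq0$, which is the first
case. Otherwise apply Theorem~\ref{th:main} with
$e^\varepsilon\gamma(Q)<\one^TQ\one$.
\end{IEEEproof}

The proof of Theorem~\ref{th:main} rests on two lemmas. The first shows that
$\gamma$ is multiplicative and is realized, up to an absolute constant, by a
single vector. Parts (a) and (c) are real versions of arguments
in~\cite{agos,yp}.

\begin{Lemma}
\label{lem:dual}
Let $Q$ be a positive definite $n\times n$ matrix.
\begin{enumerate}
\item[(a)] A diagonal $D$ with $0\prec D\preceq Q$ is a maximizer
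in~\eqref{eq:gamma} if and only if there is $Y\succeq0$ with
$Y_{ii}=1/D_{ii}$ for all $i$ and $\tr(QY)=n$. In that case
$\lambda_{\min}(Q)/n\le D_{ii}\le\lambda_{\max}(Q)$.
\item[(b)] $\gamma(Q\otimes Q')=\gamma(Q)\gamma(Q')$ for positive definite
$Q'$.
\item[(c)] There is $x\in\R^n$ with $\prod_i|x_i|=1$ and
$\norm{x}_Q^2\le4\gamma(Q)$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
(a) Maximizing $\sum_i\log D_{ii}$ subject to $D\preceq Q$ is a strictly
feasible convex program, and the maximum is attained. At a maximizer there is
therefore a multiplier $Y\succeq0$ with $Y_{ii}=1/D_{ii}$ and
$\tr((Q-D)Y)=0$, whence $\tr(QY)=n$. Conversely, given such a $Y$, every
feasible $D'$ satisfies $\sum_iD'_{ii}/D_{ii}=\tr(D'Y)\le n$. The inequality
of arithmetic and geometric means then gives $\det D'\le\det D$. Finally,
$D_{ii}\le Q_{ii}$ and $\lambda_{\min}(Q)Y_{ii}\le\tr(QY)=n$.

(b) If $(D,Y)$ and $(D',Y')$ satisfy the conditions of (a) for $Q$ and $Q'$,
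then $(D\otimes D',Y\otimes Y')$ satisfies them for $Q\otimes Q'$.

(c) Let $\xi$ be a centered Gaussian vector with covariance $Y$. By Jensen's
inequality, $\Ex\log\norm{\xi}_Q^2\le\log n$. A standard normal variable $Z$
has $\Ex\log Z^2=-1.270\ldots>-\log4$, so $\Ex\log\xi_i^2>-\log(4D_{ii})$.
Hence $x=\xi/\prod_i|\xi_i|^{1/n}$ satisfies
$\Ex\log\norm{x}_Q^2<\log(4\gamma(Q))$, and some realization will do.
\end{IEEEproof}

A Kronecker product of such vectors $x$ has small norm, but a residual
$\one-w$ must also equal $1$ exactly on every discarded term. The second
lemma makes this correction.

\begin{Lemma}
\label{lem:taylor}
Give each term $\omega$ an integer score $S(\omega)$, and let $v(z)$ be the
vector with entries $z^{S(\omega)}$. Let $a$ and $h\ge0$ be integers, let $t$
be real, and let $0<\rho<\min(|t|,|1-t|)$. The weights
\begin{equation}
\label{eq:weights}
w(\omega):=1-\sum_{j=0}^h\binom{S(\omega)-a}{j}t^{S(\omega)-a-j}(1-t)^j
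\end{equation}
vanish whenever $a\le S(\omega)\le a+h$, and
\[
\norm{\one-w}_\QQ\le(h+1)\Big(\frac{|1-t|}{\rho}\Big)^{h}
\max_{|z-t|=\rho}\frac{\norm{v(z)}_\QQ}{|z|^{a}} .
\]
If $0<t<1$ and $h$ is odd, then $w\ge0$.
\end{Lemma}

\begin{IEEEproof}
The vector $\one-w$ is the Taylor polynomial of degree $h$ of $z^{-a}v(z)$
about $t$, evaluated at $z=1$. If $d=S(\omega)-a$ lies in $[0,h]$, then $z^d$
is its own Taylor polynomial, and $w(\omega)=0$.

The function $z^{-a}v(z)$ is holomorphic on the disc $|z-t|\le\rho$. By
Cauchy's formula, its $j$th Taylor coefficient has norm at most $\rho^{-j}$
times the displayed maximum. Summing over $j\le h$ gives the bound.

Lastly, $w(\omega)$ is the Taylor remainder of $z^d$. For $0<t<1$ it has the
sign of $d(d-1)\cdots(d-h)$, and a product of an even number of consecutive
integers is nonnegative.
\end{IEEEproof}

We now apply Lemma~\ref{lem:dual}(c) to long blocks of factors, so that its
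constant is paid only once per block.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Rescale so that $\gamma(Q^{(l)})=1$ for every $l$. Below, a constant is a
positive number depending only on $n$, $\kappa$ and $\varepsilon$.

\emph{Lower bound.} Let $D^{(l)}$ be a maximizer for $Q^{(l)}$, and put
$\mathbf D=\bigotimes_lD^{(l)}$. Since $\mathbf D\preceq\QQ$, we have
\begin{equation}
\label{eq:diaglower}
\Err(\QQ,J)\ge\sum_{\omega\notin J}\mathbf D_{\omega\omega}.
\end{equation}
For uniformly random $\omega$, the variable $\log\mathbf D_{\omega\omega}$
has mean $-\log N$. By Lemma~\ref{lem:dual}(a), it is a sum of $L$
independent variables with ranges of length at most $\log(n\kappa)$. Thus
$\mathbf D_{\omega\omega}\ge e^{-\varepsilon L/2}/N$ for all but a fraction
$e^{-cL}$ of the strings, where $c$ is a constant. If
$|J|\le(1-e^{-\delta L})N$, it follows that
\[
\Err(\QQ,J)\ge(e^{-\delta L}-e^{-cL})\,e^{-\varepsilon L/2}.
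\]
This is at least $e^{-\varepsilon L}$ when $\delta<\min(c,\varepsilon/2)$ and
$L$ is large.

\emph{Upper bound.} Let $b=\lceil9/\varepsilon\rceil$. Divide the factors
into $M=\lfloor L/b\rfloor$ consecutive blocks, each with between $b$ and
$2b$ factors. Let $P$ be the Kronecker product over one block, and let $\nu$
be its order. By Lemma~\ref{lem:dual}(b), $\gamma(P)=1$, so
$\nu\lambda_{\min}(P)\le1\le\nu\lambda_{\max}(P)$. Since $\nu\le n^{2b}$ and
the condition number of $P$ is at most $\kappa^{2b}$, the eigenvalues of $P$
lie between two constants.

Lemma~\ref{lem:dual}(c) gives $x\in\R^\nu$ with $\norm{x}_P\le2$ and
$\prod_i|x_i|=1$. The first property bounds every $|x_i|$ above by a
constant, and the second then bounds it below by a constant. Put
$t=-e^\beta$, where $\beta\le1/4$ is a small constant common to all blocks.
Choose integers $s_i$, even if $x_i>0$ and odd if $x_i<0$, such that
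\[
\big|s_i-\beta^{-1}\log|x_i|\big|\le1 .
\]
Then $t^{s_i}/x_i\in[e^{-\beta},e^\beta]$, so $\norm{(t^{s_i})_i}_P\le3$ if
$\beta$ is small enough. The average of the $s_i$ lies in $[-1,1]$, and
$|s_i|\le C$ for a constant $C$. Because these exponents are bounded, there
is a constant $\rho\le1/2$, again common to all blocks, such that
\[
\norm{(z^{s_i})_i}_P\le4\quad\text{and}\quad\tfrac12\le|z|\le2
\qquad\text{for }|z-t|=\rho .
\]

A string $\omega$ selects one index $i$ in each block. Let $S(\omega)$ be the
sum of the $M$ corresponding scores. Then $v(z)$ is the Kronecker product of
the block vectors, so $\norm{v(z)}_\QQ\le4^M$ on the circle. The mean $\mu$
of $S$ over all strings satisfies $|\mu|\le M$.

Choose a constant $\eta\le1/2$ with $(3/\rho)^{2\eta}\le2$. For large $L$,
let $a,\dots,a+h$ be the integers in $[\mu-\eta M,\mu+\eta M]$. We have
$|a|\le2M$, $h\le2\eta M$, $h+1\le2^M$ and $|1-t|\le3$. Hence
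Lemma~\ref{lem:taylor} gives
\[
\norm{\one-w}_\QQ^2\le\big(2^M\,2^M\,4^M\,4^M\big)^2\le e^{9M}\le
e^{\varepsilon L}.
\]
The weights are supported on the strings with $|S(\omega)-\mu|>\eta M$. By
Hoeffding's inequality, these form a fraction at most
$2\exp(-\eta^2M/(2C^2))$ of all strings. This is at most $e^{-\delta L}$ for
a small constant $\delta$ and large $L$.
\end{IEEEproof}

The construction never forms $\QQ$. It uses one $n\times n$ convex program
per factor and one vector of constant length per block, and the
weights~\eqref{eq:weights} take only $\Or(L)$ distinct values.

\subsection{Comparison with a Random Choice of Subset}

We next compute the exponent of the determinantal rule of~\cite{bw}.

\begin{Theorem}
\label{th:det}
Let $\QQ=Q^{\otimes L}$ and $g=(\det Q)^{1/n}$. Fix $0<\theta<1$, and draw
$J$ of size $k=\lceil\theta N\rceil$ with probability proportional to
$\det\QQ_J$. Then
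\[
\lim_{L\to\infty}\big(\Ex\Err(\QQ,J)\big)^{1/L}
=\min_{0\le\alpha\le1}g^\alpha\,\one^TQ^{1-\alpha}\one .
\]
The limit is strictly larger than $\gamma(Q)$ unless $Q$ is diagonal or
$\one$ is an eigenvector for its smallest eigenvalue.
\end{Theorem}

\begin{IEEEproof}
We first recall the formula of~\cite{bbc}. Let $\lambda_i$ be the eigenvalues
of $Q$, and let $m_i$ be the squared coordinates of $\one$ in a corresponding
orthonormal eigenbasis. For $\QQ$ these quantities are $\lambda_\omega$ and
$m_\omega$. Let $\sigma_j$ be the $j$th elementary symmetric polynomial of
all the $\lambda_\omega$, and $\sigma_j^{\omega}$ the same with
$\lambda_\omega$ left out.

Write $\QQ=X^TX$ with $X$ square. Then $\Err(\QQ,J)\det\QQ_J$ is the Gram
determinant of $X\one$ and the columns of $X$ in $J$. By the Cauchy--Binet
formula, its sum over $J$ is the coefficient of $u$ in the sum of the
principal minors of order $k+1$ of $XX^T+uX\one\one^TX^T$. In an eigenbasis
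of $XX^T$, this coefficient is
$\sum_\omega m_\omega\lambda_\omega\sigma_k^\omega$. Dividing by
$\sum_J\det\QQ_J=\sigma_k=\sigma_k^\omega+\lambda_\omega\sigma_{k-1}^\omega$
gives
\begin{equation}
\label{eq:detmean}
\Ex\Err(\QQ,J)=\sum_\omega m_\omega
\frac{\lambda_\omega\tau(\omega)}{\lambda_\omega+\tau(\omega)},
\qquad\tau(\omega):=\frac{\sigma_k^\omega}{\sigma_{k-1}^\omega}.
\end{equation}

Extending each $(k-1)$-subset by one element shows that $k\tau(\omega)$ is at
least the sum of the $N-k$ smallest eigenvalues of $\QQ$. The same argument,
applied to reciprocals and complementary subsets, shows that
$(N-k)/\tau(\omega)$ is at least the sum of the $k$ smallest reciprocal
eigenvalues. By Chebyshev's inequality, all but a fraction
$\min(\theta,1-\theta)/2$ of the eigenvalues equal $g^Le^{\Or(\sqrt L)}$.
Hence $\tau(\omega)=g^Le^{\Or(\sqrt L)}$ uniformly in $\omega$, and
\[
\Ex\Err(\QQ,J)=e^{\Or(\sqrt L)}\sum_\omega m_\omega\min(\lambda_\omega,g^L).
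\]
Group the strings by their letter frequencies $f$, which we may take to be
supported where $m_i>0$. By the method of types~\cite{ct}, the exponential
growth rate of the last sum is
\[
\max_f\min_{0\le\alpha\le1}\sum_if_i
\log\frac{m_i\lambda_i^{1-\alpha}g^\alpha}{f_i}.
\]
The objective is concave in $f$ and affine in $\alpha$. Exchanging the
maximum and the minimum gives the stated limit.

Now exclude the two exceptional cases. The value at $\alpha=0$ exceeds
$\gamma(Q)$ by Corollary~\ref{cor:dichotomy}. A maximizer $D$
in~\eqref{eq:gamma} differs from $Q$, so $g>\gamma(Q)/n$. For
$0<\alpha\le1$, operator monotonicity gives
$Q^{1-\alpha}\succeq D^{1-\alpha}$, and therefore
$g^\alpha\one^TQ^{1-\alpha}\one\ge ng^\alpha(\gamma(Q)/n)^{1-\alpha}
>\gamma(Q)$.
\end{IEEEproof}

\section{The Optimal Rate for Positively Correlated Terms}
\label{sec:rate}

In this section $Q$ has nonnegative entries. This is the case whenever
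$B=A^T$, and whenever $A$ and $B$ are nonnegative. Put $r=Q\one$ and
\[
p_i:=\frac{r_i}{\norm{AB}^2},\quad
c_i:=\frac{r_i}{\sqrt{Q_{ii}}\,\norm{AB}},\quad
H:=\sum_ip_i\log\frac1{c_i^2}.
\]
Here $p$ is a probability vector, and $c_i>0$ is the cosine of the angle
between $A_iB^i$ and $AB$.

\begin{Theorem}
\label{th:rate}
Let $Q$ be positive definite with nonnegative entries.
\begin{enumerate}
\item[(a)] Every $R>H$ is achievable with nonnegative weights.
\item[(b)] If $R<H$, the least relative error of nonnegative weights on at
most $e^{RL}$ terms tends to $1$.
\item[(c)] If $Q_{ij}>0$ and $c_i\ne c_j$ for some $i,j$, then some $R<H$ is
achievable with real weights.
\end{enumerate}
\end{Theorem}

For orthogonal terms $c_i^2=p_i$, and (a) and (b) reduce to Shannon's source
coding theorem with its strong converse. In general, independent
sampling~\cite{dkm} needs the rate $2\log\sum_ip_i/c_i$, which exceeds $H$ by
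Jensen's inequality unless all cosines agree. In~\eqref{eq:example} we have
$p=(2/7,5/7)$ and $(c_1^2,c_2^2)=(4/7,25/28)$, so (c) applies. There is then
an exponentially wide range of $k$ in which the best subset with optimal
weights recovers almost all of $(AA^T)^{\otimes L}$, while every $CC^T$
formed from $k$ rescaled columns of $A^{\otimes L}$ recovers almost none of
it. Unequal cosines matter here: in the symmetric example of~\cite{bbccgh},
signs do not lower the rate.

\begin{IEEEproof}
Normalize $\norm{AB}=1$, so that $Q\one=p$ and
$\QQ_{\omega\omega}=p_\omega^2/c_\omega^2$. Given any weights $w$, draw $k$
strings independently from $p^{\otimes L}$, and let each draw of $\omega$
contribute $w(\omega)/(kp_\omega)$ to $\hat w(\omega)$. Then $\Ex\hat w=w$,
and as in~\cite{dkm},
\begin{equation}
\label{eq:sample}
\Ex\norm{\hat w-w}_\QQ^2
\le\sum_\omega\frac{w(\omega)^2\QQ_{\omega\omega}}{kp_\omega}
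\le\frac1k\max_\omega\frac{w(\omega)^2}{c_\omega^2}.
\end{equation}
The vector $\hat w$ has at most $k$ nonzero entries, and it is nonnegative if
$w$ is. We take $k=\lfloor e^{RL}\rfloor$ throughout.

(a) Fix $R'\in(H,R)$, and let $w$ be the indicator of the set
$G=\{\omega:c_\omega^{-2}\le e^{R'L}\}$. Since $\QQ$ has nonnegative entries,
\[
\norm{\one-w}_\QQ^2\le(\one-w)^T\QQ\one=\sum_{\omega\notin G}p_\omega,
\]
which is exponentially small by Hoeffding's inequality. The right-hand side
of~\eqref{eq:sample} is at most $e^{R'L}/k$.

(b) Fix $R'\in(R,H)$, define $G$ in the same way, and let $w\ge0$ have at
most $k$ nonzero entries. We split
$\one^T\QQ w=\sum_\omega w(\omega)p_\omega$ into two parts. Nonnegativity
gives $\sum_\omega w(\omega)^2\QQ_{\omega\omega}\le\norm{w}_\QQ^2$, so by the
Cauchy--Schwarz inequality,
\[
\sum_{\omega\notin G}w(\omega)p_\omega
\le e^{-R'L/2}\sqrt k\,\norm{w}_\QQ .
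\]
For $u\ge0$, put $y_i=p_i(c_i^2e^{R'})^u$. On $G$ we have
$p_\omega\le y_\omega$, and hence
\[
\sum_{\omega\in G}w(\omega)p_\omega\le w^Ty^{\otimes L}
\le(y^TQ^{-1}y)^{L/2}\norm{w}_\QQ .
\]
Because $Q^{-1}p=\one$, the function $y^TQ^{-1}y$ has value $1$ and
derivative $2(R'-H)<0$ at $u=0$. Fixing a small $u>0$, we obtain
$\one^T\QQ w\le\epsilon_L\norm{w}_\QQ$, where $\epsilon_L\to0$ does not
depend on $w$. Therefore
$\norm{\one-w}_\QQ^2\ge1-2\epsilon_L\norm{w}_\QQ+\norm{w}_\QQ^2
\ge1-\epsilon_L^2$.

(c) We replace the indicator in (a) by an oscillating function of $c_\omega$.
Put $s_i=\log(1/c_i)-H/2$, so that $\sum_ip_is_i=0$, and let
$S(\omega)=\sum_ls_{\omega_l}$. For $z=x+\ii y$, define
\[
\phi(z):=\norm{(e^{zs_i})_i}_Q^2
=\sum_{i,j}Q_{ij}e^{x(s_i+s_j)}\cos\big(y(s_i-s_j)\big).
\]
We have $\phi(0)=1$. The Taylor series at $0$ has no linear term and no $xy$
term. Its $y^2$ coefficient is $-\frac12\sum_{i,j}Q_{ij}(s_i-s_j)^2$, which
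is negative by hypothesis. Hence there are $C_1,C_2>0$ and $0<y_0\le1$ such
that
\begin{equation}
\label{eq:saddle}
\tfrac12\log\phi(z)\le C_1x^2-C_2y^2\qquad(|x|,|y|\le y_0).
\end{equation}
Moreover $\phi(z)\le\phi(x)$ for every $y$. Now set
\[
K:=\frac6{y_0},\qquad\Psi(z):=\frac{1-3Kz}{(1-Kz)^2}.
\]
For $x\le1/(2K)$ we have $|\Psi(z)|\le3/|1-Kz|\le6$. In that half-plane it
follows that $|\Psi|\le1/2$ if $x=-1$ or $|y|\ge y_0$. Since $\Psi(0)=1$ and
$\Psi'(0)=-K$, Taylor's theorem gives $C_3>0$ with
\begin{equation}
\label{eq:psi}
\log|\Psi|\le\tfrac12(|\Psi|^2-1)\le-Kx+C_3(x^2+y^2)
\end{equation}
for $0\le x\le1/(2K)$ and $|y|\le y_0$.

Put $\delta=C_2/C_3$, and consider
$F=\delta\log|\Psi|+\frac12\log\phi$ on a line $x=x_0$ with
$0<x_0\le1/(2K)$. By \eqref{eq:saddle}, \eqref{eq:psi} and the bounds above,
\[
F\le\begin{cases}
-\delta Kx_0+(C_1+C_2)x_0^2,&|y|\le y_0,\\
-\delta\log2+C_1x_0^2,&|y|\ge y_0.
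\end{cases}
\]
Fix $x_0$ so small that $F\le-\eta<0$ on the whole line. With
$h=\lceil\delta L\rceil$ and lines oriented upwards, define
\[
w(\omega):=-\frac1{2\pi\ii}\int_{\re z=-1}
\Psi(z)^{h+1}e^{zS(\omega)}\frac{dz}z .
\]
These weights are real by conjugate symmetry. The function $|\Psi(z)/z|$ is
integrable on both lines, so
\[
|w(\omega)|=\Or(2^{-h}e^{-S(\omega)})=\Or(2^{-h}e^{HL/2}c_\omega).
\]
Thus~\eqref{eq:sample} is exponentially small for every positive
$R>H-\delta\log4$; note that $H>0$, as the cosines are not all $1$.

It remains to bound the error of $w$ itself. In the strip $-1\le x\le x_0$
the integrand is $\Or(|z|^{-2})$ at infinity. Its only pole there is at $0$,
with residue $1$. Hence
\[
1-w(\omega)=\frac1{2\pi\ii}\int_{\re z=x_0}
\Psi(z)^{h+1}e^{zS(\omega)}\frac{dz}z .
\]
The vector $(e^{zS(\omega)})_\omega$ has $\QQ$-norm $\phi(z)^{L/2}$, and
$|\Psi|^h\phi^{L/2}\le6e^{LF}$. We conclude that
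$\norm{\one-w}_\QQ=\Or(e^{-\eta L})$.
\end{IEEEproof}

\section{A Case Study and Its Complexity}
\label{sec:strassen}

A bilinear algorithm with $n$ multiplications is itself a matrix product. The
row $B^i$ lists the coefficients of the $i$th multiplication as a bilinear
form in the inputs, and the column $A_i$ records how it enters the outputs.
Recursion to depth $L$ corresponds to $A^{\otimes L}B^{\otimes L}$, and
discarding a term means skipping a multiplication. When the inputs have
independent standard normal entries, the bilinear monomials are orthonormal,
so $\norm{\one-w}_\QQ^2$ is the mean-square error of the output.

For a scheme with integer coefficients that multiplies $d\times d$ matrices,
the entries of $Q\one$ are integers with sum $d^3$. If $n$ does not divide
$d^3$, they cannot all be equal. By Corollary~\ref{cor:dichotomy} (or exactly,
if $Q$ is singular), every such scheme has an achievable rate below $\log n$.
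We work this out for Strassen's formulas~\cite{strassen} for $W=UV$:
\[
\begin{array}{cll}
i&\text{multiplication}&\text{enters}\\ \hline
1&(U_{11}+U_{22})(V_{11}+V_{22})&+W_{11},\ +W_{22}\\
2&(U_{21}+U_{22})V_{11}&+W_{21},\ -W_{22}\\
3&U_{11}(V_{12}-V_{22})&+W_{12},\ +W_{22}\\
4&U_{22}(V_{21}-V_{11})&+W_{11},\ +W_{21}\\
5&(U_{11}+U_{12})V_{22}&-W_{11},\ +W_{12}\\
6&(U_{21}-U_{11})(V_{11}+V_{12})&+W_{22}\\
7&(U_{12}-U_{22})(V_{21}+V_{22})&+W_{11}
\end{array}
\]
Each $Q_{ij}$ is a product of three inner products, one each for the
coefficients of $U$, $V$ and $W$. Computing them gives
\begin{equation}
\label{eq:wheel}
\norm{x}_Q^2=2|x_1|^2+\sum_{i=2}^7|x_i|^2+\sum_{\{i,j\}}|x_i-x_j|^2,
\end{equation}
where the last sum runs over the twelve edges of the wheel with hub $1$ and
rim $2,4,7,5,3,6$. In particular $Q\one=(2,1,\dots,1)^T$ and
$\norm{\one}_Q^2=8$.

To find $\gamma(Q)$, let $t_0$ be the positive root of $8t^2-5t-2$, and put
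$x=(t_0,1,\dots,1)^T$ and $D_{ii}=(2-t_0)/x_i^2$. The matrix $Q-D$ has
nonpositive off-diagonal entries and the positive null vector $x$, so it is
positive semi-definite. Lemma~\ref{lem:dual}(a) applies with
$Y=xx^T/(2-t_0)$, and
\[
\gamma(Q)=7(2-t_0)\,t_0^{-2/7}=7.914\ldots
\]
The best relative error with any fixed fraction of the multiplications is
therefore $(0.989\ldots)^{L+o(L)}$.

\begin{Theorem}
\label{th:strassen}
Apply these formulas recursively to $m\times m$ matrices, where $m=2^L$.
\begin{enumerate}
\item[(a)] There are nonnegative weights with relative error
$m^{-\Omega(1)}$ for which the recursion takes $\Or(m^{2.8072})$ arithmetic
operations. (Here $\log_27=2.80735\ldots$.)
\item[(b)] Integer weights on $k$ multiplications, and in particular deletion
without reweighting, give relative error at least $1-k/7^L$.
\item[(c)] Determinantal sampling of a fixed fraction $\theta<1$, followed by
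optimal reweighting, has expected relative error tending to $1$.
\item[(d)] For every $\varepsilon>0$, the least relative error of real weights
on at most $m^{11/4-\varepsilon}$ multiplications tends to $1$.
\end{enumerate}
\end{Theorem}

The saving in (a) is far too small to be of practical use, and it is not a
record. Exact algorithms with much smaller exponents are known. Karppa and
Kaski~\cite{kk} and Harris~\cite{harris} also reach smaller exponents, for
Boolean or approximate products, by removing one multiplication from a
variant of these formulas and randomizing the input. The theorem instead
separates the roles of selection and reweighting on one fixed sum: neither
the best subset without reweighting nor a determinantal subset with the best
weights achieves the saving.

\begin{IEEEproof}
(a) Let $S(\omega)$ count the $1$'s in $\omega$, and put $q_-=0.1377$ and
$q_+=0.1481$. Apply Lemma~\ref{lem:taylor} with $t=0.9$, $\rho=0.095$,
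$a=\lfloor q_-L\rfloor$, and $h$ the least odd integer with $a+h\ge q_+L$.
The weights are nonnegative. By~\eqref{eq:wheel},
$\norm{v(z)}_\QQ^2=8^Lf(z)^L$ with $f(z)=|z|^2-\frac32\re z+\frac32$. The
relative error is thus at most
\[
\Or(L^2)\Big[\Big(\frac{20}{19}\Big)^{0.0208}
\max_{|z-t|=\rho}f(z)|z|^{-0.2754}\Big]^L .
\]
On the circle, $f(z)=|z|^2/6+0.8325\ldots$. Hence $f(z)|z|^{-0.2754}$ is a
convex function of $\log|z|$, and it is largest at $z=0.805$ or $z=0.995$.
Its logarithms at these points are below $-0.00157$ and $-0.00109$
respectively, while $0.0208\log(20/19)<0.00107$. The relative error is
therefore $\Or(e^{-10^{-5}L})$.

A recursive call at depth $l$ costs $\Or(4^{L-l})$ operations apart from its
subcalls. It is needed only if its string extends to one with
$S<q_-L$ or $S>q_+L$. Put $\zeta_\pm=6q_\pm/(1-q_\pm)$, so that
$\zeta_-<1<\zeta_+<2$. By Markov's inequality, the number of such calls is at
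most
\[
(6+\zeta_-)^l\zeta_-^{-q_-L}+(6+\zeta_+)^l\zeta_+^{L-l-q_+L}.
\]
After multiplication by $4^{L-l}$, both terms still grow geometrically in
$l$, so the level $l=L$ dominates. There they equal $7^Le^{-LI(q_\pm)}$,
where $I(q)=q\log(7q)+(1-q)\log(7(1-q)/6)$. We have $I(1/7)=I'(1/7)=0$ and
$I''(q)=1/(q(1-q))$. Consequently
\[
I(q_-)\ge\frac{(q_--1/7)^2}{12/49},\qquad
I(q_+)\ge\frac{(q_+-1/7)^2}{2q_+(1-q_+)} .
\]
Both bounds exceed $1.08\cdot10^{-4}$, and
$\log_27-1.08\cdot10^{-4}/\log2<2.8072$.

(b) We show by induction on $L$ that an integer vector $x$ with $\ell$
nonzero entries has $\norm{x}_\QQ^2\ge(8/7)^L\ell$. Taking $x=\one-w$ then
gives the claim. The case $L=0$ is clear. For $L\ge1$, split $x$ by its first
letter into seven vectors with $\ell_1,\dots,\ell_7$ nonzero entries. The
difference of the $i$th and the first has at least $|\ell_i-\ell_1|$ nonzero
entries. Apply~\eqref{eq:wheel} in the first factor, keeping only the edges
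at the hub, and the induction hypothesis in the other factors. This gives
\[
\norm{x}_\QQ^2\ge\Big(\frac87\Big)^{L-1}
\Big(2\ell_1+\sum_{i=2}^7\big(\ell_i+|\ell_i-\ell_1|\big)\Big).
\]
Since $|\ell_i-\ell_1|\ge(\ell_i-\ell_1)/7$, the last factor is at least
$8\ell/7$.

(c) By~\eqref{eq:detmean},
\[
8^L-\Ex\Err(\QQ,J)\le\sum_\omega\frac{m_\omega\lambda_\omega^2}{\tau(\omega)}
=\Big(\frac{\one^TQ^2\one}{g}\Big)^Le^{\Or(\sqrt L)} .
\]
Here $\one^TQ^2\one=10$. The eigenvalues of $Q$ are $3,3,5,5,6$ and
$5\pm\sqrt{15}$, so $g=13500^{1/7}>3$. The right-hand side is thus $o(8^L)$.

(d) By~\eqref{eq:wheel}, $Q\succeq\diag(2,1,\dots,1)$. As
in~\eqref{eq:diaglower}, the relative error is at least
$1-\sum_{\omega\in J}p_\omega$, where $p=(2,1,\dots,1)/8$. This distribution
has entropy $11/4$ bits. By the law of large numbers, the strings with
$p_\omega>m^{-11/4+\varepsilon/2}$ have total probability $o(1)$. The
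remaining strings in $J$ have total probability at most $m^{-\varepsilon/2}$.
\end{IEEEproof}

The least exponent attainable by reweighting Strassen's multiplications thus
lies between $2.75$ and $2.8072$. Its exact value remains open, as does the
optimal rate for real weights in general.

\begin{thebibliography}{99}

\bibitem{dkm} P.~Drineas, R.~Kannan, and M.~W. Mahoney, ``Fast Monte Carlo
algorithms for matrices I: Approximating matrix multiplication,'' \emph{SIAM
J. Comput.}, vol.~36, pp.~132--157, 2006.

\bibitem{cnw} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff, ``Optimal
approximate matrix product in terms of stable rank,'' arXiv:1507.02268, 2015.

\bibitem{bw} M.-A. Belabbas and P.~J. Wolfe, ``On sparse representations of
linear operators and the approximation of matrix products,''
arXiv:0707.4448, 2007.

\bibitem{bbc} A.~Belhadji, R.~Bardenet, and P.~Chainais, ``Kernel
interpolation with continuous volume sampling,'' in \emph{Proc. ICML}, 2020.

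\bibitem{bg} S.~Bravyi and D.~Gosset, ``Improved classical simulation of
quantum circuits dominated by Clifford gates,'' \emph{Phys. Rev. Lett.},
vol.~116, 250501, 2016.

\bibitem{bbccgh} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and
M.~Howard, ``Simulation of quantum circuits by low-rank stabilizer
decompositions,'' \emph{Quantum}, vol.~3, 181, 2019.

\bibitem{fg} A.~Frangioni and C.~Gentile, ``SDP diagonalizations and
perspective cuts for a class of nonseparable MIQP,'' \emph{Oper. Res. Lett.},
vol.~35, pp.~181--185, 2007.

\bibitem{agos} N.~Anari, L.~Gurvits, S.~Oveis Gharan, and A.~Saberi, ``Simply
exponential approximation of the permanent of positive semidefinite
matrices,'' in \emph{Proc. FOCS}, 2017, pp.~914--925.

\bibitem{yp} C.~Yuan and P.~A. Parrilo, ``Maximizing products of linear
forms, and the permanent of positive semidefinite matrices,''
arXiv:2002.04149, 2020.

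\bibitem{aw} J.~Alman and R.~Williams, ``Probabilistic rank and matrix
rigidity,'' in \emph{Proc. STOC}, 2017.

\bibitem{bini} D.~Bini, ``Relations between exact and approximate bilinear
algorithms. Applications,'' \emph{Calcolo}, vol.~17, pp.~87--97, 1980.

\bibitem{bv} D.~Bug\'ar and P.~Vrana, ``Error exponents for entanglement
transformations from degenerations,'' arXiv:2409.01130, 2024.

\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information
Theory}, 2nd ed. Wiley, 2006, ch.~11.

\bibitem{strassen} V.~Strassen, ``Gaussian elimination is not optimal,''
\emph{Numer. Math.}, vol.~13, pp.~354--356, 1969.

\bibitem{kk} M.~Karppa and P.~Kaski, ``Probabilistic tensors and
opportunistic Boolean matrix multiplication,'' in \emph{Proc. SODA}, 2019.

\bibitem{harris} D.~G. Harris, ``Algorithms for matrix multiplication via
sampling and opportunistic matrix multiplication,'' arXiv:2109.13335, 2021.

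\end{thebibliography}

\end{document}
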